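# THE DIAGONAL GROMOV-WASSERSTEIN BARYCENTER OF A GRAPH: A SHARP SPECTRAL THRESHOLD AT 1/3 AND COLLAPSE AT THE LOG-SOBOLEV TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Enhanced Gromov-Wasserstein Barycenter (EGWB) model clusters a graph by fitting to it a disconnected graph on at most $K$ nodes, whose masses and self-loops are learned. Nothing in the model prevents the best fit from using a single node. We ask which spectra force it to do better. For heat kernels, and for all reversible Markov kernels, the quality of the best hard clustering is measured by $\Phi_K$, the largest sum of squared staying probabilities over partitions into at most $K$ sets. We prove that $R$ eigenvalues of at least $\theta>1/3$ force $\Phi_K\ge c\min\{R,K^\kappa\}$ for every $0<\kappa<(3\theta-1)/(1+\theta)$, where $c>0$ depends only on $\theta$ and $\kappa$. The threshold $1/3$, the linear growth in $R$ and the limiting exponent are all optimal. This is a Cheeger-type inequality with no loss in $R$, and it holds in a range where higher-order Cheeger inequalities are vacuous. We also show that the barycenter of a heat kernel collapses to one node at a time comparable to the inverse log-Sobolev constant.

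## 1 INTRODUCTION

The Gromov-Wasserstein (GW) discrepancy compares two graphs through a coupling of their nodes. If one graph consists of $K$ isolated nodes, the coupling can be read as a clustering of the other. Xu et al. (2019) built a partitioning method on this observation. Chowdhury & Needham (2021) applied it to heat kernels, and Vincent-Cuaz et al. (2022) allowed the masses of the target nodes to vary.

**Learning the target graph** The paper *An Enhanced Gromov-Wasserstein Barycenter Method for Graph-based Clustering*, which we call the EGWB paper, also learns the self-loop of each target node. Its authors relate the resulting objective to enhanced balanced Min-Cut (Chen et al., 2020) and give an alternating algorithm for it.

This freedom has a side effect. Target nodes may receive no mass, and splitting a cluster can make the fit worse. The optimal barycenter may therefore be a single node, however large $K$ is. Spectral clustering suggests that many large eigenvalues should rule this out. This leads to our question: *how large must the eigenvalues be, and how much does each of them improve the fit?*

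**Contributions** We show that the critical eigenvalue is exactly $1/3$. With enough target nodes, the energy captured by the barycenter is at least proportional to the number of eigenvalues above any fixed $\theta>1/3$ (Theorem 1). At $1/3$, arbitrarily many eigenvalues may contribute nothing (Theorem 2). Together the two theorems also determine the exponent of the number of target nodes that is needed. For heat kernels, we locate the diffusion time at which the barycenter collapses. The estimate holds within an absolute factor on every connected graph, and within ten percent when the log-Sobolev constant is much smaller than the spectral gap (Theorem 3).

## 2 GRAPH PARTITIONING BASED ON DIAGONAL BARYCENTERS

**The EGWB problem** Let $V$ be a set of $N$ nodes, $\mu$ a positive probability vector on $V$, and $D$ a symmetric matrix. The problem is to minimize

$$\mathcal E_{D,D'}(\pi)=\sum_{x,y\in V}\sum_{j,j'=1}^K(D_{xy}-D'_{jj'})^2\pi_{xj}\pi_{yj'}\tag{1}$$

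over nonnegative diagonal matrices $D'$ and plans $\pi\in\mathbb R_+^{N\times K}$ with $\pi\mathbf 1_K=\mu$. A plan is *hard* if each row has one nonzero entry.

**Markov kernels** We call $D$ a *Markov kernel* if its entries are nonnegative and $\sum_yD_{xy}\mu_y=1$ for all $x$. The operator $Pf(x)=\sum_yD_{xy}\mu_yf(y)$ is then self-adjoint on $L^2(\mu)$, with eigenvalues $1=\theta_1\ge\dots\ge\theta_N$. Put

$$R_\theta=\#\{i:\theta_i\ge\theta\},\qquad \sigma(S)=\frac{\langle\mathbf 1_S,P\mathbf 1_S\rangle}{\mu(S)}.$$

The *staying probability* $\sigma(S)$ is one minus the conductance of $S$.

**Heat kernels** For symmetric edge weights $c_{xy}\ge0$, let $Lf(x)=\mu_x^{-1}\sum_yc_{xy}(f(x)-f(y))$. The heat kernel at time $t$ is the Markov kernel with $P=e^{-tL}$. This covers the combinatorial Laplacian with uniform $\mu$, and the random-walk Laplacian with $\mu$ proportional to degree. Multiplying $D$ by a positive scalar does not change the optimal plans. The symmetric normalized Laplacian with uniform $\mu$, used in the experiments of the EGWB paper, is covered when the graph is regular.

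For a connected graph, $\lambda$ denotes the smallest positive eigenvalue of $L$. The *log-Sobolev constant* $\alpha$ is the largest number such that

$$\alpha\sum_x\mu_xf(x)^2\log\frac{f(x)^2}{\|f\|_2^2}\le\langle f,Lf\rangle\quad\text{for all }f\neq0.$$

## 3 THE BARYCENTER AND THE SPECTRUM

### 3.1 THE CAPTURED ENERGY

**Motivations** Eliminating $D'$ turns (1) into a problem about random walks. Define

$$\Phi_K=\max\Big\{\sum_j\sigma(V_j)^2:\ \{V_j\}\text{ is a partition of }V\text{ into at most }K\text{ nonempty sets}\Big\}.$$

**Proposition 1 (Value of the barycenter problem)** *For a Markov kernel, the minimum of (1) over $D'$ and hard plans is $\sum_i\theta_i^2-\Phi_K$. If $D$ is positive semidefinite, as heat kernels are, the minimum over all plans is the same.*

The first assertion is Equation (14) of the EGWB paper in our normalization. That paper proves the second under extra conditions, which a convexity argument removes. Van Assel et al. (2025) use convexity in the same way for unconstrained $D'$.

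Thus $\Phi_K$ is the part of the total energy $\sum_i\theta_i^2$ that the barycenter captures. A single cluster captures exactly $1$. Since $\sigma\le1$, every optimal partition has at least $\Phi_K$ clusters.

### 3.2 MAIN RESULTS

Write

$$\kappa(\theta)=\frac{3\theta-1}{1+\theta}.$$

**Theorem 1 (Eigenvalues above 1/3 are captured)** *Let $1/3<\theta\le1$ and $0<\kappa<\kappa(\theta)$. There is $c=c(\theta,\kappa)>0$ such that, for every Markov kernel and every $K\ge1$,*

$$\Phi_K\ge c\min\{R_\theta,K^\kappa\}.$$

*In particular, letting $K\to\infty$, we have $\Phi_N\ge c(\theta)R_\theta$.*

For a heat kernel, $R_\theta$ counts the eigenvalues of $L$ up to $\log(1/\theta)/t$. The critical Laplacian eigenvalue is therefore $(\log3)/t$.

**Theorem 2 (Optimality)** *For $1/3\le\theta\le1$ and all integers $R,K\ge1$, there is a heat kernel with $R_\theta\ge R$ and*

$$\Phi_K\le\min\{R,K^{\kappa(\theta)}\}.$$

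*Moreover, there are heat kernels with $R_{1/3}$ arbitrarily large and $\Phi_N=1$.*

So, in the worst case, capturing energy proportional to $R$ takes about $R^{(1+\theta)/(3\theta-1)}$ target nodes. For $\theta<1$ this is far more than the $R$ clusters that spectral clustering would suggest.

Next we fix a connected graph with $N\ge2$ and vary $t$. By the spectral theorem, if $\emptyset\ne S\ne V$, then $\sigma(S)$ decreases strictly and continuously from $1$ to $\mu(S)$. The score of each nontrivial partition therefore crosses $1$ exactly once. Hence for $K\ge2$ there is a *collapse time* $t_K\in(0,\infty)$. For $t<t_K$ we have $\Phi_K>1$, and for $t>t_K$ the only optimal partition is $\{V\}$.

**Theorem 3 (Collapse at the log-Sobolev time)** *For every connected graph and every $K\ge2$,*

$$\max\Big\{\frac1{400},\ \frac12-\frac\alpha\lambda\Big(10+3\log\big(1+\tfrac\lambda\alpha\big)\Big)\Big\}\ \le\ \alpha\,t_K\ \le\ \frac{\log3}2.\tag{2}$$

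*Along any sequence of graphs with $\alpha/\lambda\to0$, all limit points of $\alpha t_K$ thus lie in $[\frac12,\frac{\log3}2]=[0.5,\,0.549\ldots]$. Both endpoints occur.*

**Highlights** The proof of Theorem 1 assumes that all sets have small staying probability and derives a contradiction in three steps.

1. We prune the graph until every remaining edge joins well-aligned vectors in a spectral embedding of the pruned graph itself.
2. Gaussian rounding improves the assumed bound on staying probabilities. The improvement is a power of the mass of the largest spherical cap of the embedding.
3. We start a random walk on that same cap. The improved bound makes its $L^2$ norm small after a bounded number of steps, while its overlap with the eigenfunctions keeps the norm large.

The gain in the second step pays for the small mass of the cap in the third. This is why no logarithm of $N$ or $R_\theta$ appears.

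### 3.3 CONNECTIONS WITH OTHER RESULTS

**GW-based results** Chen et al. (2023) bound the GW distance between a graph and a given coarsening in terms of the spectra of both. Beier & Eckstein (2026) study GW quantization, and Dufour et al. (2026) use semi-relaxed barycenters to estimate block models. In these works the target need not be diagonal, so refining a partition never hurts and the collapse studied here does not arise.

**Spectral and isoperimetric results**

- *Higher-order Cheeger inequalities.* After Louis et al. (2012) and Lee et al. (2014), the sharp form is due to Li (2026): there are $k$ disjoint sets with $1-\sigma\le C\sqrt{(1-\theta_k)\log(k+1)}$. Given only $\theta_k\ge\theta$ for a fixed $\theta<1$, this is informative for boundedly many $k$. The logarithm is necessary there. Theorem 1 shows that, for the sum of squares, extra clusters compensate for it completely.
- *Gaussian rounding.* The threshold rounding in Lemma 2 comes from Charikar et al. (2006), and Louis et al. (2012) applied Gaussian rounding to spectral embeddings. This technique accounts for the exponent $\kappa(\theta)$, and the case $K\le R_\theta$ of Theorem 1 should be viewed as an adaptation of it. That case gives a sublinear power of $R_\theta$. The new content is that the growth continues until it is linear.
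- *Threshold rank.* Arora et al. (2015) find a small non-expanding set when the number of large eigenvalues is a power of $N$. We borrow their idea of following the $L^2$ norm of a walk, but assume no relation between $R_\theta$ and $N$. In the converse direction, Miclo (2015) used expansion of small sets to control the spectrum near $1$.
- *Log-Sobolev constants.* Building on Goel et al. (2006), Hermon & Peres (2018) characterize $1/\alpha$ within a factor of $17$ through Dirichlet eigenvalues of sets. Theorem 3 characterizes it through the optimizer of a clustering problem. Its analytic ingredients are classical and are listed in Appendix A.1.

## 4 EXAMPLES

The following examples prove Theorem 2 and the last assertion of Theorem 3. We write $E_\mu$ for the operator that replaces a function by its mean.

### 4.1 THE HYPERCUBE

On $\{\pm1\}^d$ with uniform $\mu$, let $L_d$ resample each coordinate at rate $1$. At time $t=\log(1/\theta)$ the heat kernel is $D_{xy}=\prod_i(1+\theta x_iy_i)$, and $R_\theta\ge d+1$. The inequality $\|e^{-tL_d/2}f\|_2\le\|f\|_{1+\theta}$ of Bonami (1970) gives

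$$\sigma(S)^2\le\mu(S)^{2(1-\theta)/(1+\theta)}=\mu(S)^{1-\kappa(\theta)}.$$

By concavity, $\Phi_K\le K^{\kappa(\theta)}$ for $1/3\le\theta\le1$. In particular $\Phi_N=1$ at $\theta=1/3$. On the other hand, $R$ isolated nodes have $R_\theta=R$ and $\Phi_K\le R$. Taking the better of these two examples proves Theorem 2.

### 4.2 THE TWO EXTREME COLLAPSE TIMES

**Complete graphs** Let $L=I-E_\mu$ with uniform $\mu$. Then $\lambda=1$, and testing on the indicator of one node gives $\alpha\le1/\log N$. Put $\rho=e^{-t}$. A partition into $k$ sets of masses $p_j$ has score

$$\sum_j(\rho+(1-\rho)p_j)^2=1+(k-1)\rho^2-(1-\rho)^2\Big(1-\sum_jp_j^2\Big).$$

Since $1-\sum_jp_j^2\ge1-\max_jp_j\ge(k-1)/N$, we get $t_K\le\log(1+\sqrt N)$. Together with (2), this gives $\alpha t_K\to1/2$.

**Hypercubes with long jumps** Let $L=L_d+\Lambda(I-E_\mu)$ with $\Lambda=\sqrt{\log d}$. Then $\lambda=1+\Lambda$. Also $\alpha\ge1/2$, because $L_d$ has log-Sobolev constant $1/2$ (Gross, 1975).

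Fix $t<\log3$. Entrywise $e^{-tL}\ge e^{-\Lambda t}e^{-tL_d}$, so Theorem 1 for the hypercube gives $\Phi_N\ge c(t)e^{-2\Lambda t}d\to\infty$. By (11) below, $t\ge t_2$ would imply $\Phi_N\le2$. Hence $\liminf_d t_2\ge\log3$. The upper bound in (2) now gives $\alpha\to1/2$, so $\alpha/\lambda\to0$ and $\alpha t_K\to(\log3)/2$.

## 5 CONCLUSION AND FUTURE WORK

Eigenvalues bounded away from $1/3$ from above force the diagonal GW barycenter to capture proportional energy, and eigenvalues at $1/3$ do not. For a heat kernel, the log-Sobolev constant determines the range of diffusion times in which the barycenter is nontrivial. These statements concern global optima, and we make no claim about the output of local solvers. We have not determined how $c(\theta)$ decays as $\theta\downarrow1/3$, the lower-order factors at $\kappa=\kappa(\theta)$, or the best constant in place of $1/400$.

## REFERENCES

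Anonymous. An enhanced Gromov-Wasserstein barycenter method for graph-based clustering. Manuscript.

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62(5), 2015.

F. Beier and S. Eckstein. Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016, 2026.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.

M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. In *STOC*, 2006.

X. Chen, W. Hong, F. Nie, J. Z. Huang, and L. Shen. Enhanced balanced min cut. *Int. J. Comput. Vis.*, 128, 2020.

Y. Chen, R. Yao, Y. Yang, and J. Chen. A Gromov-Wasserstein geometric view of spectrum-preserving graph coarsening. In *ICML*, 2023.

S. Chowdhury and T. Needham. Generalized spectral clustering via Gromov-Wasserstein learning. In *AISTATS*, 2021.

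P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6, 1996.

C. Dufour, U. Naepels, and L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.

S. Goel, R. Montenegro, and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.*, 11, 2006.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

J. Hermon and Y. Peres. A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities. *Probab. Theory Related Fields*, 170, 2018. arXiv:1609.07557.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61(6), 2014.

Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. In *STOC*, 2012.

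L. Miclo. On hyperboundedness and spectrum of Markov operators. *Invent. Math.*, 200, 2015.

A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 82, 1989.

H. Van Assel, C. Vincent-Cuaz, N. Courty, R. Flamary, P. Frossard, and T. Vayer. Distributional reduction: unifying dimensionality reduction and clustering with Gromov-Wasserstein. *TMLR*, 2025.

C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, and N. Courty. Semi-relaxed Gromov-Wasserstein divergence and applications on graphs. In *ICLR*, 2022.

H. Xu, D. Luo, and L. Carin. Scalable Gromov-Wasserstein learning for graph partitioning and matching. In *NeurIPS*, 2019.

# A APPENDIX

## A.1 MATHEMATICAL PRELIMINARIES

**Proof of Proposition 1** Let $\pi_j$ be the $j$-th column of $\pi$. Expanding (1) gives

$$\mathcal E_{D,D'}(\pi)=\sum_i\theta_i^2+\sum_j\Big((D'_{jj})^2(\mathbf 1^\top\pi_j)^2-2D'_{jj}\,\pi_j^\top D\pi_j\Big).$$

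The minimum over $D'$ is $\sum_i\theta_i^2-\sum_jh(\pi_j)^2$, where $h(z)=z^\top Dz/\mathbf 1^\top z$ and $h(0)=0$. For a hard plan with clusters $V_j$, we have $h(\pi_j)=\sigma(V_j)$.

If $D\succeq0$, then $h$ is nonnegative, continuous and convex on $\mathbb R_+^N$, being quadratic over linear. So $\sum_jh(\pi_j)^2$ is convex. It is maximized at an extreme point of the set of plans, and the extreme points are the hard plans. ∎

**Quoted results** The following facts are used only for Theorem 3.

- **(F1)** If $1-\sigma(S)\ge h\ge0$ whenever $0<\mu(S)\le1/2$, then $1-\theta_2\ge h^2/2$ (Sinclair & Jerrum, 1989).
- **(F2)** If $2\le q\le1+e^{4\alpha s}$, then $\|e^{-sL}\|_{2\to q}\le1$ (Diaconis & Saloff-Coste, 1996, Theorem 3.5).
- **(F3)** If $2<q<\infty$ and $\|e^{-sL}\|_{2\to q}\le M$, then
$$\frac1\alpha\le\frac{2q}{q-2}\,s+\frac2\lambda\Big(1+\frac q{q-2}\log M\Big).$$
This is due to Diaconis & Saloff-Coste (1996), in the form stated by Hermon & Peres (2018, Fact 3.3).

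**Parameters** Fix $\theta$ and $\kappa$ as in Theorem 1, and put $\beta=(1-\kappa)/2$. Then $\frac{1-\theta}{1+\theta}<\beta<\frac12$. Choose $\zeta\in(1/3,\theta)$ and $\delta>0$ such that

$$\beta=\frac{1-\zeta}{1+\zeta}+2\delta,$$

and put $\Delta=\theta-\zeta$ and $\eta=\Delta/9$. Until the end of the proof of Theorem 1, constants $c,C,c_1,\dots$ are positive and depend only on these parameters.

For vectors $u,u'$, define

$$\psi(u,u')=\langle u,u'\rangle-\tfrac\zeta2\big(|u|^2+|u'|^2\big).$$

Completing the square shows that $\psi(u,u')\le|u|^2/(2\zeta)$. Also, $\psi(u,u')>0$ forces $|u||u'|>\frac\zeta2|u'|^2$. Since $\zeta>1/3$, we obtain

$$\psi(u,u')\le\tfrac32|u|^2,\qquad\quad\psi(u,u')>0\ \Longrightarrow\ 0<|u'|\le6|u|.\tag{3}$$

**Substochastic graphs** We will delete edges and rescale masses, so we need a larger class of graphs. A *substochastic graph* $(U,\nu,a)$ consists of a finite set $U$, masses $\nu_x>0$ of any total, and symmetric weights $a_{xy}\ge0$ with $\sum_ya_{xy}\le\nu_x$. Loops are allowed. Sums over pairs are over ordered pairs, and norms and inner products of functions refer to $\nu$.

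The operator $Af(x)=\nu_x^{-1}\sum_ya_{xy}f(y)$ is self-adjoint, preserves nonnegativity, and is a contraction on $L^1$ and $L^2$. Put

$$e(S)=\sum_{x,y\in S}a_{xy},\qquad\sigma(S)=\frac{e(S)}{\nu(S)},\qquad s(v)=\max_{\nu(S)\le v}\sigma(S),$$

with $\sigma(\emptyset)=0$. A *subgraph* is obtained by deleting nodes and edges, keeping the remaining masses and weights. A map $F$ from $U$ to a Euclidean space is *sub-isotropic* if $\sum_x\nu_xF_xF_x^\top\preceq I$.

## A.2 PROOFS OF THEOREMS

Theorem 1 rests on four lemmas about substochastic graphs. The first is a standard level-set and truncation argument, in the spirit of Goel et al. (2006) and Arora et al. (2015).

**Lemma 1** *Let $f\ge0$, $\|f\|_1\le1$ and $Af\ne0$. Put $\rho=\|Af\|_2/\|f\|_2$. Then*

$$\rho^2\le32\,s\Big(\frac{64}{\rho^4\|f\|_2^2}\Big).$$

**Proof** Let $v=64/(\rho^4\|f\|_2^2)$. If $h\ge0$ has support of mass at most $v$, then

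$$\sum_{x,y}a_{xy}\min\{h(x)^2,h(y)^2\}=\int_0^\infty e(\{h^2>\tau\})\,d\tau\le s(v)\|h\|_2^2.$$

The same sum with a maximum in place of the minimum is at most $2\|h\|_2^2$. By Cauchy-Schwarz, $\langle h,Ah\rangle\le\sqrt{2s(v)}\,\|h\|_2^2$.

Now take $g=f/\|f\|_2+Af/\|Af\|_2$. Then

$$\langle g,Ag\rangle\ge2\rho,\qquad\|g\|_2\le2,\qquad\|g\|_1\le\frac2{\rho\|f\|_2}.$$

The function $h=(g-\|g\|_1/v)_+$ has support of mass at most $v$. It satisfies $0\le h\le g$ and $\|g-h\|_2\le\|g\|_1/\sqrt v\le\rho/4$. Therefore

$$2\rho\le\langle h,Ah\rangle+\langle g-h,A(g+h)\rangle\le4\sqrt{2s(v)}+\rho.\qquad∎$$

The second lemma improves a bound on staying probabilities from exponent $1/2$ to exponent $\beta$.

**Lemma 2** *Let $(u_x)_{x\in U}$ be unit vectors with $\langle u_x,u_y\rangle\ge\zeta$ whenever $a_{xy}>0$. Suppose that $r,\gamma>0$ satisfy*

$$\nu\{y:\langle u_x,u_y\rangle\ge\delta\}\le r\ \text{ for all }x,\qquad\sigma(S)\le\gamma\sqrt{\nu(S)+r}\ \text{ for all }S.$$

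*Then $s(v)\le C\gamma\,r^{1/2-\beta}v^\beta$ for all $v\ge r$.*

**Proof** Fix a nonempty $S$ with $\nu(S)\le v$. Put $\xi=r/v\le1$ and define $\tau\ge0$ by $e^{-\tau^2/2}=\xi$. For a standard Gaussian vector $g$, let

$$S_g=\{x\in S:\langle g,u_x\rangle\ge\tau\}.$$

Each $x\in S$ belongs to $S_g$ with probability at most $\xi$.

Let $x,y\in S$ and $b=\langle u_x,u_y\rangle$. The two Gaussian projections are distributed as

$$\sqrt{\tfrac{1+b}2}\,Z_1\pm\sqrt{\tfrac{1-b}2}\,Z_2,$$

with $Z_1,Z_2$ independent standard normal variables.

If $b\le\delta$, a Chernoff bound for their sum gives $\Pr(x,y\in S_g)\le\xi^{2/(1+\delta)}\le\xi^{2-2\delta}$.

If $b\ge\zeta$, both projections are at least $\tau$ when $|Z_2|\le1$ and $Z_1\ge z:=(\tau+1)\sqrt{2/(1+\zeta)}$. We have $\Pr(Z_1\ge z)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$ and $(z+1)^2/2\le\tau^2/(1+\zeta)+\delta\tau^2/2+C$. Hence

$$\Pr(x,y\in S_g)\ge c\,\xi^{2/(1+\zeta)+\delta}=c\,\xi^{1+\beta-\delta}.$$

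Write $Y=\nu(S_g)$. These estimates give $\mathbb E\,e(S_g)\ge c\,\xi^{1+\beta-\delta}e(S)$ and $\mathbb EY\le\xi\nu(S)$. Using the first hypothesis and $v\xi=r$, they also give

$$\mathbb E[Y(Y+r)]\le\nu(S)\big(r\xi+v\xi^{2-2\delta}+r\xi\big)\le3r\,\xi^{1-2\delta}\nu(S).$$

The second hypothesis says that $e(S_g)\le\gamma Y\sqrt{Y+r}$. By Cauchy-Schwarz,

$$c\,\xi^{1+\beta-\delta}e(S)\le\gamma\sqrt{\mathbb EY\cdot\mathbb E[Y(Y+r)]}\le\gamma\sqrt{3r}\,\xi^{1-\delta}\nu(S).$$

Thus $\sigma(S)\le C\gamma\sqrt r\,\xi^{-\beta}$. ∎

Lemma 2 needs every edge to be aligned. Simply deleting the other edges would change the eigenfunctions, so we choose the edges and the embedding together.

**Lemma 3** *Suppose that some sub-isotropic map $G$ satisfies*

$$\sum_{x,y}a_{xy}\,\psi(G_x,G_y)_+>\eta\sum_x\nu_x\big(|G_x|^2+1\big).\tag{4}$$

*Then there is a nonempty subgraph $(U',\nu,a')$, with operator $A'$, and there are orthonormal functions $\phi_1,\dots,\phi_d$ on $U'$ such that $F_x=(\phi_i(x))_{i\le d}$ has the following properties.*

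1. *$|F_x|^2\ge\eta/3$ for all $x\in U'$.*
2. *$\langle F_x,F_y\rangle\ge\zeta|F_x||F_y|$ whenever $a'_{xy}>0$.*
3. *$\|(A')^nf\|_2\ge\eta^n\langle f,|\phi|\rangle$ for all integers $n\ge0$, all $f\ge0$, and all $\phi$ in the unit ball $\mathcal B$ of $\operatorname{span}\{\phi_i\}$.*

**Proof** Over all subgraphs and all sub-isotropic maps $F$ on them, maximize

$$J=\sum_{x,y\in U'}a'_{xy}\,\psi(F_x,F_y)-\eta\sum_{x\in U'}\nu_x\big(|F_x|^2+1\big).$$

For a fixed subgraph, $J=\operatorname{tr}\big(\Gamma(A'-Q)\big)-\eta\,\nu(U')$. Here $Q$ is a multiplication operator and $\Gamma$ is the Gram operator of $F$:

$$Q(x)=\eta+\frac\zeta{\nu_x}\sum_ya'_{xy}\ \ge\ \eta,\qquad\Gamma f(x)=\sum_y\nu_y\langle F_x,F_y\rangle f(y).$$

Sub-isotropy is equivalent to $0\preceq\Gamma\preceq I$. So an optimal $F$ is obtained by listing orthonormal eigenfunctions $\phi_i$ of $A'-Q$ for all its positive eigenvalues $\epsilon_i$. There are finitely many subgraphs, so a global maximizer of this form exists.

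The maximum is positive. Indeed, (4) gives $J>0$ for the map $G$ and the edges with $\psi(G_x,G_y)>0$. In particular $U'\ne\emptyset$.

Deleting a node $x$ and restricting $F$ preserves sub-isotropy. By (3), it changes $J$ by at least $\eta\nu_x-3\nu_x|F_x|^2$. Maximality gives property 1.

Deleting an edge with $\psi(F_x,F_y)<0$ would increase $J$. So every edge has $\langle F_x,F_y\rangle\ge\frac\zeta2(|F_x|^2+|F_y|^2)$, which gives property 2.

For property 3, let $\phi=\sum_ib_i\phi_i\in\mathcal B$. For $\tau\ge0$, put $\phi^\tau=\sum_ib_ie^{-\tau\epsilon_i}\phi_i$, which also lies in $\mathcal B$. The equations $A'\phi_i=(Q+\epsilon_i)\phi_i$ give, pointwise,

$$\phi=\int_0^\infty e^{-\tau Q}A'\phi^\tau\,d\tau,\qquad\text{hence}\qquad|\phi|\le\int_0^\infty e^{-\tau\eta}A'|\phi^\tau|\,d\tau.$$

For $f\ge0$, define $M(f)=\sup_{\phi\in\mathcal B}\langle f,|\phi|\rangle$. Pairing the last inequality with $f$ gives $M(f)\le\eta^{-1}M(A'f)$. Now iterate and use $M((A')^nf)\le\|(A')^nf\|_2$. ∎

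**Lemma 4** *Assume the hypothesis of Lemma 3. Suppose that $\nu(U)\le k$ with $k\ge1$, and put $m=k^{1-1/\kappa}$. Then some nonempty $S\subseteq U$ satisfies $\sigma(S)^2\ge c\,(\nu(S)+m)$.*

**Proof** Replace the graph by the subgraph from Lemma 3. This can only decrease $\sigma(S)$ for each remaining set $S$. The subgraph has an edge because $J>0$, so

$$\gamma=\max_S\frac{\sigma(S)}{\sqrt{\nu(S)+m}}$$

is positive. We must show that $\gamma\ge c$.

Put

$$u_x=\frac{F_x}{|F_x|},\qquad T_x=\{y:\langle u_x,u_y\rangle\ge\delta\},\qquad r=\max\Big\{m,\ \max_x\nu(T_x)\Big\}.$$

Lemma 2 applies and yields

$$s(v)\le C\gamma\,r^{1/2-\beta}v^\beta\qquad(v\ge r).\tag{5}$$

*Case 1: $r=m$.* Since $\kappa=1-2\beta$, we have $m^{1/2-\beta}=k^{-\beta}$. Also $m\le1\le k$. So (5) with $v=k$ shows that every set has $\sigma\le C\gamma$.

By property 3, the function $f=|\phi_1|/\|\phi_1\|_1$ satisfies $\|Af\|_2\ge\eta\|f\|_2$. Lemma 1 then gives $\eta^2\le32C\gamma$, as required.

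*Case 2: $r=\nu(T_x)$ for some $x$.* Put $f=\mathbf 1_{T_x}/r$ and $z_n=\|A^nf\|_2^2$. The function $\phi(y)=\langle u_x,F_y\rangle$ lies in $\mathcal B$. By property 1, it is at least $\delta\sqrt{\eta/3}$ on $T_x$. With $c_1=\delta^2\eta/3$, property 3 gives

$$c_1\eta^{2n}\le z_n\le z_0=1/r\qquad(n\ge0).\tag{6}$$

In particular $r\le1/c_1$.

Apply Lemma 1 to $A^nf$, for which $\rho^2=z_{n+1}/z_n\le1$. The argument of $s$ is $64/(\rho^4z_n)\ge r$, so (5) applies and gives

$$\Big(\frac{z_{n+1}}{z_n}\Big)^{1+2\beta}\le\Big(\frac{z_*}{z_n}\Big)^\beta,\qquad z_*=\big(C_1\gamma\,r^{1/2-\beta}\big)^{1/\beta}.$$

Equivalently, $z_{n+1}/z_*\le(z_n/z_*)^\omega$ with $\omega=\frac{1+\beta}{1+2\beta}<1$. By induction,

$$z_n\le z_*^{1-\omega^n}r^{-\omega^n}=(C_1\gamma)^{(1-\omega^n)/\beta}\,r^{\chi_n},\qquad\chi_n=(1-\omega^n)\frac{1/2-\beta}\beta-\omega^n.\tag{7}$$

Because $\beta<1/2$, we can fix $n\ge1$, depending only on $\beta$, with $\chi_n\ge0$. Combining (6), (7) and $r\le1/c_1$ gives

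$$c_1\eta^{2n}\le(C_1\gamma)^{(1-\omega^n)/\beta}c_1^{-\chi_n}.$$

Hence $\gamma\ge c$. ∎

**Proof of Theorem 1** Since $\Phi_1=1$, we may assume $K\ge2$. Put $k=\min\{R_\theta,\lfloor K^\kappa\rfloor\}\ge1$. Then $m=k^{1-1/\kappa}\ge k/K$.

Let $G_x\in\mathbb R^k$ list the values at $x$ of orthonormal eigenfunctions of $P$ for $\theta_1,\dots,\theta_k$. Thus $\sum_x\mu_xG_xG_x^\top=I$. With $w_{xy}=\mu_x\mu_yD_{xy}$, define

$$\ell(S)=\sum_{x\in S}\mu_x|G_x|^2,\qquad\Psi(S)=\sum_{x,y\in S}w_{xy}\,\psi(G_x,G_y)_+.$$

Then $\ell(V)=k$ and $\Psi(V)\ge\sum_{i\le k}(\theta_i-\zeta)\ge\Delta k$.

We claim that whenever $B\subseteq V$ has $\ell(B)\le\Delta k/6$, there is a nonempty $S\subseteq V\setminus B$ with

$$\sigma(S)^2\ge c_2\big(\ell(S)+k/K\big).\tag{8}$$

By (3), $\Psi(V\setminus B)\ge\Psi(V)-3\ell(B)\ge\Delta k/2$. For $j\in\mathbb Z$, let

$$U_j=\{x\notin B:\ 36^j\le|G_x|^2<36^{j+2}\}.$$

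Again by (3), each pair that contributes to $\Psi(V\setminus B)$ lies within some $U_j$. Each node lies in at most two of these sets. Therefore $\sum_j\Psi(U_j)\ge\Delta k/2$ and $\sum_j\ell(U_j)\le2k$. It follows that some nonempty $U_j$ satisfies

$$\Psi(U_j)\ge\tfrac\Delta4\,\ell(U_j)>2\eta\,\ell(U_j).\tag{9}$$

On this $U_j$, take masses $\nu=36^j\mu$ and weights $a=36^jw$. This is a substochastic graph, and its subsets have their original staying probabilities. Moreover,

$$\nu(S)\le\ell(S)\le36^2\,\nu(S)\qquad(S\subseteq U_j).\tag{10}$$

The map $6^{-j}G$ is sub-isotropic on this graph. For this map, the left side of (4) equals $\Psi(U_j)$, and the right side equals $\eta(\ell(U_j)+\nu(U_j))\le2\eta\,\ell(U_j)$. So (4) holds by (9). Since $\nu(U_j)\le k$, Lemma 4 and (10) prove (8).

Now start from $B=\emptyset$. Repeatedly choose a set as in (8) and add it to $B$. Stop when $K-1$ sets have been chosen or $\ell(B)>\Delta k/6$. The chosen sets, together with $V\setminus B$ if it is nonempty, form a partition into at most $K$ sets. Summing (8) gives

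$$\Phi_K\ge c_2\,k\min\Big\{\frac{K-1}K,\frac\Delta6\Big\}\ge\frac{c_2\Delta}{12}\min\{R_\theta,K^\kappa\}.\qquad∎$$

**Proof of Theorem 3** *Upper bound.* Let $t=(\log3)/(2\alpha)$. By (F2) and duality, $\|e^{-tL/2}\|_{4/3\to2}\le1$. Hence

$$\mu(S)\sigma(S)=\|e^{-tL/2}\mathbf 1_S\|_2^2\le\mu(S)^{3/2}.$$

So $\sigma(S)^2\le\mu(S)$ for every $S$. This gives $\Phi_K=1$ and $t_K\le t$.

*Lower bounds.* Since $t_K\ge t_2$, it suffices to treat $t=t_2$, where $\Phi_2=1$. Let $\emptyset\ne S\ne V$ and $p=\mu(S)$. Reversibility and $\sigma(S)\ge p$ give

$$1-\sigma(S^c)=\frac{p\,(1-\sigma(S))}{1-p}\le p.$$

Since $\sigma(S)^2+\sigma(S^c)^2\le1$, it follows that

$$\sigma(S)^2\le2\big(1-\sigma(S^c)\big)\le2\mu(S).\tag{11}$$

The bound $\sigma(S)^2\le2\mu(S)$ also holds for $S=V$, and by monotonicity it holds at all later times.

If $p\le1/2$, the same identity gives $\sigma(S^c)\ge\sigma(S)$, so $\sigma(S)\le2^{-1/2}$. By (F1),

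$$\lambda t\ge1-e^{-\lambda t}\ge\tfrac12\big(1-2^{-1/2}\big)^2>\tfrac1{24}.\tag{12}$$

Let $3\le q<4$ and $q'=q/(q-1)$. By (11), $\|e^{-tL/2}\mathbf 1_S\|_2\le2^{1/4}\mu(S)^{3/4}$ for all $S$. If $f\ge0$ and $\|f\|_{q'}=1$, then integrating over the level sets of $f$ gives

$$\|e^{-tL/2}f\|_2\le2^{1/4}\int_0^\infty\min\{1,\tau^{-3q'/4}\}\,d\tau=2^{1/4}\frac{3q}{4-q}=:M_q.$$

By positivity and duality, $\|e^{-tL/2}\|_{2\to q}\le M_q$. Then (F3) gives

$$\frac1\alpha\le\frac q{q-2}\,t+\frac2\lambda\Big(1+\frac q{q-2}\log M_q\Big).\tag{13}$$

First take $q=3$, for which $M_q\le11$. With (12), we obtain

$$1/\alpha\le3t+48(1+3\log11)\,t\le400\,t.$$

Next take $q=4-1/(1+\lambda t)$. Then $q/(q-2)\le2+1/(1+\lambda t)\le3$ and $M_q\le15(1+\lambda t)$. So (13) gives

$$\frac1\alpha\le2t+\frac{20+6\log(1+\lambda t)}\lambda.$$

The upper bound shows that $t\le1/\alpha$. Using this inside the logarithm completes the proof of (2). Section 4.2 shows that both endpoints occur. ∎
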